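\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{An Exactly Calibrated Alternative to the Dirichlet Process Posterior: Fisher Consistent Mini-batch Losses and Exact Coverage for Smooth Discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian non-parametric learning (BNPL) replaces a batch of data by a random measure and fits a generator to that measure. We show that the replacement can be chosen so that the procedure is exact in finite samples. Consider discriminators on $[0,1]^d$ that are bounded in a H\"older--Zygmund space of order $s>d$. This covers neural Wasserstein losses with smooth activations and compact parameter sets, the Gaussian maximum mean discrepancy, and their sum. From any $n\ge2$ independent observations of any distribution $F$ on the cube, we construct a random linear functional $T$ and an observable scale $\tau$ such that $\tau(T-F)$ has \emph{exactly} a known symmetric law, given a pilot subsample. The expected distance from $T$ to the generator's distribution is then minimized at $F$, and balls around $T$ have exactly their nominal coverage. There is no first-order cost: with suitable tuning, $T$ is within $o(n^{-1/2})$ of the empirical distribution, uniformly in $F$. We also prove that no random probability measure is Fisher consistent for all smooth discriminators at once, and that for $s\le d$ no bounded linear functional is Fisher consistent for all discriminators of order $s$.
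\end{abstract}

\section{Introduction}

Many generative models are trained by minimizing a distance
\[
\|F-G\|_{\cD}=\sup_{f\in\cD}|F(f)-G(f)|
\]
between the data distribution $F$ and the generator's distribution $G$. Here $\cD$ is a class of discriminators and $F(f)=\int f\,dF$. In training, $F$ is replaced by the empirical distribution $F_n$ of a batch. If the discriminator is optimized on each batch, the objective becomes $E\|F_n-G\|_{\cD}$, whose minimizer need not be $F$ (Bellemare et al., 2017). The error can amount to mode collapse. Let $F=(1-p)\delta_x+p\delta_y$ with $(1-p)^n>1/2$. Then $F_n=\delta_x$ more than half of the time, and the triangle inequality shows that $G=\delta_x$ is optimal. With $n=16$, a mode carrying four percent of the data is lost.

Fazeli-Asl and Zhang (2023) proposed to randomize the batch. They replace it by an approximate draw from a Dirichlet process (DP) posterior, and minimize the sum of a neural Wasserstein distance and a maximum mean discrepancy (MMD), which they call WMMD. Their motivation is that a prior should protect small batches from sampling error and prevent mode collapse. Their guarantees for the fitted generator let $n$ tend to infinity, while their experiments use batches of size $16$. This raises a basic question. \emph{Can any randomization of a finite batch make such a loss aim exactly at the data distribution, and describe the uncertainty about it exactly?}

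We show that one can, when the data lie in $[0,1]^d$ and the discriminators have smoothness $s>d$. The same holds for all bounded classes on a finite sample space. Our results are as follows.
\begin{enumerate}
\item For every $n\ge2$ we construct a randomized estimator $T$ and a scale $\tau\in(0,1]$ such that $\tau(T-F)$ has a known symmetric law, given a pilot subsample, whatever $F$ is (Theorem~\ref{thm:pivot}).
\item The loss $G\mapsto E\|T-G\|_{\cD}$ is convex, and it is minimized exactly where $\|F-G\|_{\cD}=0$ (Theorem~\ref{thm:fisher}). One $T$ serves all classes of the given smoothness, and no correction is added to the loss. The generator's expectations are exact in this statement; Corollary~\ref{cor:two} gives a weaker one for finite generated batches.
\item Balls around $T$ have exactly their nominal coverage (Corollary~\ref{cor:cover}).
\item With suitable tuning, $E\|T-F_n\|_{\cD}=o(n^{-1/2})$ uniformly in $F$, and the balls are asymptotically as small as those of the DP posterior (Theorem~\ref{thm:eff}).
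\end{enumerate}

The estimator $T$ is a signed linear functional, and it does not come from Bayes' rule. We prove that it cannot be taken to be a probability measure, that the threshold $s>d$ is sharp, and that the scale $\tau$ cannot be dropped. The first two statements concern Fisher consistency for all discriminators of the class simultaneously. To our knowledge, exact coverage together with first-order efficiency is new even for the mean of an arbitrary distribution on $[0,1]$.

Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:pivot} constructs $(T,\tau)$. Section~\ref{sec:model} applies the construction to generative models and selects its hyperparameters. Section~\ref{sec:imp} contains the impossibility results, and Section~\ref{sec:conc} concludes. The appendix collects standard facts on wavelets and two auxiliary lemmas.

\section{Background Work}\label{sec:back}

\subsection{Adversarial Losses on Mini-batches}

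A class of Lipschitz networks, closed under negation, gives the neural Wasserstein distance (Arjovsky et al., 2017). The unit ball of a reproducing kernel Hilbert space gives the MMD (Gretton et al., 2012). The class of sums of one function from each gives WMMD.

Bellemare et al.\ (2017) showed that the sample Wasserstein loss has biased gradients and can have the wrong minimizer. Bi\'nkowski et al.\ (2018) showed that distances of the form $\|F-G\|_{\cD}$ have no unbiased estimator over rich classes of distributions. The usual remedies change the loss. One can use a squared MMD or energy distance, which has an unbiased estimator, or subtract self-comparison terms from a transport cost (Salimans et al., 2018; Fatras et al., 2021). On finite spaces, Frongillo et al.\ (2022) characterized the divergences that can be estimated without bias from fixed samples as the polynomial ones. We keep the loss and change only its target. The property we seek,
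\[
E_F\|T-F\|_{\cD}\le E_F\|T-G\|_{\cD}\qquad\text{for all }F,G,
\]
is Fisher consistency of the training objective. As a property of $T$, it is unbiasedness in the sense of Lehmann (1951).

\subsection{Bayesian Non-parametric Learning}

Under the prior $\mathrm{DP}(a,H)$, the posterior is a DP centred at $(aH+nF_n)/(a+n)$ (Ferguson, 1973). BNPL draws from this posterior and minimizes a loss against the draw (Fong et al., 2019). Dellaporta et al.\ (2022) proved error and robustness bounds for the MMD loss, and Fazeli-Asl and Zhang (2023) studied WMMD. The frequentist calibration of the DP posterior is asymptotic. For fixed $(a,H)$, its fluctuations around $F_n$, multiplied by $\sqrt n$, converge on bounded Donsker classes to the $F$-Brownian bridge $\mathbb G_F$ (Lo, 1983; Ghosal and van der Vaart, 2017, Chapter~12).

\subsection{Exact Inference for Means}

Without a restriction such as boundedness, no useful finite-sample inference on a mean is possible (Bahadur and Savage, 1956). For a mean on $[0,1]$, one can round the observations randomly to $\{0,1\}$ and use randomized binomial bounds (Lehmann and Romano, 2005, Chapter~3). This is exact, but it inflates the variance. Romano and Wolf (2000) constructed asymptotically efficient intervals whose coverage is at least the nominal level. Conservative bounds do not suffice here, because Fisher consistency requires an exact balance of errors in every direction. The balance we obtain is angular symmetry (Liu, 1990).

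Three ingredients of our construction have precedents. Wijsman (1958) built similar tests by applying a differential operator to an auxiliary function. Leave-one-out expansions along a Gaussian interpolation are standard in Stein's method (Stein, 1972; G\"otze, 1991). Noise whose likelihood ratios are bounded under $\ell_1$ shifts is a basic tool of differential privacy (Dwork et al., 2006). The new step is to dominate the remainder of the expansion pointwise by the density of a random scale, so that the remainder can be absorbed into the sampling distribution.

\section{An Exact Stochastic Representation for the Sampling Error}\label{sec:pivot}

Write $|u|_1=\sum_j|u_j|$ for sequences and $|M|_1=\sum_{j,l}|M_{jl}|$ for matrices. For a smooth function $\varphi$ on $\ell_1$, let $M:D^2\varphi=\sum_{j,l}M_{jl}\partial_j\partial_l\varphi$.

Throughout this section, $U_1,\dots,U_n$ are i.i.d.\ in a subset of $\ell_1$ of diameter at most one, with unknown mean $\mu$. The first $m\ge2$ form the \emph{main sample}, and the other $n_0=n-m\ge0$ form the \emph{pilot}. The covariance of a sample with empirical distribution $P$ is
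\begin{equation}\label{eq:cov}
\tfrac12\iint(u-u')\otimes(u-u')\,P(du)P(du'),
\end{equation}
which has norm at most $1/2$. Let $\bar U$ and $V$ be the mean and covariance of the main sample, and let $\bar U_{-i}$ and $V_{-i}$ be those obtained by deleting $U_i$. Let $V_0$ be the covariance of the pilot, with $V_0=0$ if the pilot is empty. Given the data, let $\Gamma\sim N(0,V_0)$. It takes values in a finite-dimensional subspace of $\ell_1$.

The role of the prior is played by the law $\Pi$ of an independent sequence $\xi=(\xi_1,\xi_2,\dots)$ of i.i.d.\ variables with density $1/(\pi\cosh z)$. These have variance $\pi^2/4$, so $E|\xi_j|\le2$. Fix a concentration parameter $a\ge8$. The \emph{reference law} is
\begin{equation}\label{eq:ref}
\Lambda=\text{the law on $\R^{\N}$ of }\ \frac{\Gamma}{\sqrt m}+\frac am\,\xi\ \text{ given the pilot}.
\end{equation}
It is known and symmetric. For $h\in\ell_1$ and $z\in\R^\N$, put
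\[
r(h,z)=\prod_j\frac{\cosh z_j}{\cosh(z_j-h_j)} .
\]
Derivatives of $r$ are taken in $h$, and their norms are those of multilinear forms on $\ell_1$.

\begin{lemma}\label{lem:r}
The function $r(h,\cdot)$ is the density of $\xi+h$ with respect to $\Pi$, and
\[
e^{-|h|_1}\le r\le e^{|h|_1},\qquad \|Dr\|\le r,\qquad \|D^2r\|\le2r,\qquad\|D^3r\|\le5r .
\]
Moreover, $\int Dr\,d\Pi=0$ and $\int D^2r\,d\Pi=0$.
\end{lemma}

\begin{proof}
The first three derivatives of $\log\cosh$ are bounded by one, and the fourth is bounded. Hence $|\log r|\le|h|_1$, and $\log r$ has three continuous Fr\'echet derivatives on $\ell_1$, each of norm at most one. The chain rule gives the bounds. The product of the first $J$ factors is the density ratio of the first $J$ coordinates. These products are bounded by $e^{|h|_1}$, so the density statement follows by bounded convergence. Finally, differentiate $\int r\,d\Pi=1$.
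\end{proof}

For $1\le i\le m$ and $0\le t\le1$, define
\begin{equation}\label{eq:par}
y_i=U_i-\bar U_{-i},\qquad h_i(t)=-\frac{t\,y_i}{a},\qquad
\gamma=\frac m{a^2},\qquad
\lambda_i=2\gamma\Big(|V_{-i}-V_0|_1+\frac4m+\frac4a\Big).
\end{equation}
Then $|y_i|_1\le1$, $\sum_iy_i=0$ and $\bar U-y_i/m=\bar U_{-i}$. Note that $\lambda_i$ does not depend on $U_i$. For $0<t<1$, let
\begin{align}
q(t,z)&=\frac1m\sum_{i=1}^m2t\lambda_ie^{-\lambda_it^2}\,r(h_i(t),z),\nonumber\\
p(t,z)&=q(t,z)+\frac\gamma m\sum_{i=1}^me^{-\lambda_it^2}
\Big\{a\,Dr(h_i(t),z)[y_i]+t\,V_0:D^2r(h_i(t),z)\Big\},\label{eq:p}\\
p_1(z)&=\frac1m\sum_{i=1}^me^{-\lambda_i}\,r(h_i(1),z).\nonumber
\end{align}
The next lemma shows that these functions define a probability distribution.

\begin{lemma}\label{lem:pos}
For all data and all $(t,z)$, we have $0\le p\le2q$. The measure
\begin{equation}\label{eq:law}
\mathbf 1\{0<t<1\}\,p(t,z)\,dt\,\Pi(dz)+\delta_1(dt)\,p_1(z)\,\Pi(dz)
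\end{equation}
has total mass one. Its first marginal has density $m^{-1}\sum_i2t\lambda_ie^{-\lambda_it^2}$ on $(0,1)$.
\end{lemma}

\begin{proof}
In \eqref{eq:cov}, the pairs involving $U_i$ have total weight at most $2/m$, and the integrand with its factor $\frac12$ has norm at most $1/2$. Thus $|V-V_{-i}|_1\le2/m$. The matrix $\widehat V=m^{-1}\sum_iy_i\otimes y_i$ satisfies $|\widehat V|_1\le1$ and $V=(1-1/m)^2\widehat V$, so $|\widehat V-V|_1\le2/m$. Put $\rho=|V-V_0|_1$ and $\lambda=2\gamma(\rho+4/m+4/a)$. Then
\begin{equation}\label{eq:lam}
|\lambda_i-\lambda|\le\frac4{a^2}\le\frac1{16},\qquad
\lambda_i\ge2\gamma\Big(\rho+\frac2m+\frac4a\Big).
\end{equation}

Fix $(t,z)$, and let $B_i$ be the expression in braces in \eqref{eq:p}. We have $r(0,z)=1$, and $r\le e^{1/8}<1.14$ on the segment from $0$ to $h_i(t)$. Lemma~\ref{lem:r} gives $|B_i|\le1.14(a+1)\le1.3a$. Taylor's theorem at $h=0$ gives
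\[
B_i=a\,Dr(0,z)[y_i]-t\,D^2r(0,z)[y_i,y_i]+t\,V_0:D^2r(0,z)+R_i,
\]
where
\[
|R_i|\le 5\cdot1.14\Big(a\cdot\frac{t^2}{2a^2}+t\cdot\frac12\cdot\frac ta\Big)\le\frac{6t}a .
\]
The linear terms sum to zero, because $\sum_iy_i=0$. Therefore
\[
\Big|\frac1m\sum_iB_i\Big|\le2t|\widehat V-V_0|_1+\frac{6t}a\le2t\Big(\rho+\frac2m\Big)+\frac{6t}a .
\]
By \eqref{eq:lam}, $|e^{(\lambda-\lambda_i)t^2}-1|\,|B_i|\le(4.3t/a^2)(1.3a)\le6t/a$. Combining the last two bounds,
\[
|p-q|\le\gamma te^{-\lambda t^2}\Big\{2\Big(\rho+\frac2m\Big)+\frac{12}a\Big\}.
\]
On the other hand, $e^{-\lambda_it^2}r(h_i(t),z)\ge e^{-3/16}e^{-\lambda t^2}\ge\frac34e^{-\lambda t^2}$. With \eqref{eq:lam}, this gives
\[
q\ge\gamma te^{-\lambda t^2}\Big\{3\Big(\rho+\frac2m\Big)+\frac{12}a\Big\}\ge|p-q| .
\]
By Lemma~\ref{lem:r}, $\int p(t,z)\,\Pi(dz)=m^{-1}\sum_i2t\lambda_ie^{-\lambda_it^2}$ and $\int p_1\,d\Pi=m^{-1}\sum_ie^{-\lambda_i}$. The total mass is therefore one.
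\end{proof}

Given the data, draw $(\tau,\zeta)$ from \eqref{eq:law}, independently of $\Gamma$. Our estimator is
\begin{equation}\label{eq:T}
T=\bar U+\frac1\tau\Big(\sqrt{1-\tau^2}\,\frac{\Gamma}{\sqrt m}+\frac am\,\zeta\Big).
\end{equation}
When $\tau=1$, it is the sample mean plus a perturbation of weight $a/m$. Lemma~\ref{lem:pos} justifies the following rejection sampler, which accepts each proposal with probability $1/2$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1: Drawing $(T,\tau)$}
\begin{enumerate}
\item Compute $V_0$, $y_i$ and $\lambda_i$ from \eqref{eq:cov} and \eqref{eq:par}.
\item Draw independently $I$ uniform on $\{1,\dots,m\}$, $\mathcal E\sim\mathrm{Exp}(1)$ and $\xi\sim\Pi$. Propose $\tau=\min\{1,\sqrt{\mathcal E/\lambda_I}\}$ and $\zeta=\xi+h_I(\tau)$.
\item Accept with probability $p(\tau,\zeta)/(2q(\tau,\zeta))$ if $\tau<1$, and with probability $1/2$ if $\tau=1$. Otherwise return to step 2.
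\item Draw $\Gamma$, and return $\tau$ and the estimator \eqref{eq:T}.
\end{enumerate}
\end{minipage}}
\end{center}

The following theorem is our main result.

\begin{theorem}\label{thm:pivot}
Let $m\ge2$, $n_0\ge0$ and $a\ge8$. For every law of $U_1$ carried by a subset of $\ell_1$ of diameter at most one, the conditional law of $\tau(T-\mu)$ given the pilot is exactly $\Lambda$.
\end{theorem}

\begin{proof}
Condition on the pilot throughout. Let $g:\R^\N\to\R$ be bounded and measurable, and put $b=a/m$. For $v\in\ell_1$ and $0\le t\le1$, define
\[
N_t=\sqrt{1-t^2}\,\frac\Gamma{\sqrt m}+b\,\xi,\qquad \Phi(t,v)=E\,g(v+N_t).
\]
By Lemma~\ref{lem:r}, for $w,h\in\ell_1$,
\begin{equation}\label{eq:shift}
\Phi(t,w+bh)=E\big[g(w+N_t)\,r(h,\xi)\big].
\end{equation}
We may differentiate this identity in $h$ under the expectation. In particular, $\Phi(t,\cdot)$ has three bounded derivatives. Since $\Phi(t,v)=E\,\Phi(1,v+\sqrt{1-t^2}\,\Gamma/\sqrt m)$, Gaussian integration by parts in finite dimensions shows that $\Phi$ is jointly $C^1$, with
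\begin{equation}\label{eq:heat}
\partial_t\Phi=-\frac tm\,V_0:D^2\Phi .
\end{equation}

Let $Z=\tau(T-\mu)=\tau(\bar U-\mu)+\sqrt{1-\tau^2}\,\Gamma/\sqrt m+b\zeta$, and let $d_i=\bar U_{-i}-\mu$. Apply \eqref{eq:shift} and its derivatives with $w=t(\bar U-\mu)$ and $h=h_i(t)$. For this choice, $w+bh=td_i$. Using $\gamma ab=1$, $\gamma b^2=1/m$ and \eqref{eq:heat}, we obtain from \eqref{eq:law}
\[
E[g(Z)\mid U_1,\dots,U_m]=\frac1m\sum_{i=1}^m\Big[e^{-\lambda_i}\Phi(1,d_i)
+\int_0^1e^{-\lambda_it^2}\big\{2t\lambda_i\Phi+D\Phi[y_i]-\partial_t\Phi\big\}(t,td_i)\,dt\Big].
\]
Because $y_i=(U_i-\mu)-d_i$, the integrand equals
\[
-\frac d{dt}\Big\{e^{-\lambda_it^2}\Phi(t,td_i)\Big\}+e^{-\lambda_it^2}D\Phi(t,td_i)[U_i-\mu].
\]
The first term integrates to $\Phi(0,0)-e^{-\lambda_i}\Phi(1,d_i)$. Hence
\[
E[g(Z)\mid U_1,\dots,U_m]=\Phi(0,0)+\frac1m\sum_{i=1}^m\int_0^1e^{-\lambda_it^2}D\Phi(t,td_i)[U_i-\mu]\,dt .
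\]
The pair $(\lambda_i,d_i)$ is independent of $U_i$, and $D\Phi$ is a uniformly bounded linear functional. Each integral therefore has expectation zero. Thus $Eg(Z)=\Phi(0,0)=\int g\,d\Lambda$.
\end{proof}

The next lemma bounds the added noise. For weights $c_j\ge0$ with $A=\sum_jc_j<\infty$, write $|u|_c=\sum_jc_j|u_j|$.

\begin{lemma}\label{lem:moment}
Let $\bar\lambda=E\lambda_1$. Then $\Pr(\tau<1)\le\bar\lambda$, and
\[
E|T-\bar U|_c\le A\Big\{\frac{2\bar\lambda}{\sqrt m}+\frac{4a(1+2\bar\lambda)+2}m\Big\}.
\]
\end{lemma}

\begin{proof}
The marginal density in Lemma~\ref{lem:pos} gives $\Pr(\tau<1)\le\bar\lambda$ and $E[\tau^{-1}\mathbf 1\{\tau<1\}]\le2\bar\lambda$. Given the data, $\Gamma$ is independent of $\tau$ and $E|\Gamma_j|\le1$. This accounts for the first term.

The law \eqref{eq:law} is at most twice the proposal law of Algorithm~1. Under the proposal, $\tau$ has the same marginal as before, $\xi$ is independent of it, and $a\zeta/(m\tau)=a\xi/(m\tau)-y_I/m$. Each coordinate of this vector has mean absolute value at most $\{2a(1+2\bar\lambda)+1\}/m$. Multiplying by $2c_j$ and summing gives the second term.
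\end{proof}

\section{A Fisher Consistent Alternative to BNPL}\label{sec:model}

\subsection{Learning Structure}

Let $X_1,\dots,X_n$ be i.i.d.\ from a distribution $F$ on a sample space $\X$.

\begin{definition}\label{def:adm}
A \emph{feature map} is a measurable map $e=(e_1,e_2,\dots):\X\to\ell_1$ whose range is relatively compact and has diameter at most one. A class $\cD$ is \emph{admissible} for $e$ if there are weights $c_j\ge0$ with $A=\sum_jc_j<\infty$ such that each $f\in\cD$ has a specified expansion
\[
f=f_0+\sum_{j\ge1}f_je_j,\qquad |f_j|\le c_j\quad(j\ge1).
\]
\end{definition}

Section~\ref{sec:arch} shows that the classes named in the introduction are admissible. We identify a distribution $G$ with the vector $(G(e_j))_j\in\ell_1$, and extend the distance to a seminorm by
\[
\|u\|_\cD=\sup_{f\in\cD}\Big|\sum_{j\ge1}f_ju_j\Big|\le|u|_c .
\]
Apply Algorithm~1 to $U_i=e(X_i)$. Its output acts on discriminators by $T(f)=f_0+\sum_jf_jT_j$, and it does not depend on $\cD$. The generator is trained against $T$ just as BNPL trains it against a DP draw. The resulting objective is
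\[
\mathcal L(G)=E\|T-G\|_\cD .
\]

\begin{theorem}\label{thm:fisher}
Let $m\ge2$, $n_0\ge0$ and $a\ge8$, and let $\cD$ be admissible. For every distribution $F$ on $\X$, the objective $\mathcal L$ is finite and convex. For every distribution $G$ on $\X$:
\begin{itemize}
\item[$i.$] $\mathcal L(G)\ge\mathcal L(F)$, with equality if and only if $\|F-G\|_\cD=0$;
\item[$ii.$] $\big|\mathcal L(G)-\|F-G\|_\cD\big|\le E\|T-F\|_\cD$.
\end{itemize}
\end{theorem}

\begin{proof}
Finiteness follows from Lemma~\ref{lem:moment}. Convexity and (ii) follow from the triangle inequality. For (i), drop the subscript $\cD$, and put $v=F-G$ and $Z=\tau(T-F)$. The function
\[
\psi(t)=\frac{\|Z+tv\|-\|Z\|}t,\qquad t>0,
\]
is nondecreasing and satisfies $|\psi|\le\|v\|$. By homogeneity,
\[
\mathcal L(G)-\mathcal L(F)=E\psi(\tau).
\]
Theorem~\ref{thm:pivot} shows that $Z$ is symmetric. Since $\|Z+tv\|+\|-Z+tv\|\ge2\|Z\|$, we have $E\psi(t)\ge0$ for each fixed $t$, and hence $E\psi(0+)\ge0$. Although $\tau$ and $Z$ are dependent, $\psi(\tau)\ge\psi(0+)$ always holds. This proves the inequality. Equality is clear when $\|v\|=0$.

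Now let $\|v\|>0$, and consider the event $\Omega=\{\tau=1,\ \|Z+v/2\|<\|v\|/8\}$. On $\Omega$, both $\|Z\|$ and $\|Z+v\|$ lie between $3\|v\|/8$ and $5\|v\|/8$. Therefore
\[
\psi(0+)\le\psi(1/2)\le-\|v\|/2,\qquad \psi(1)\ge-\|v\|/4 .
\]
It follows that $E\psi(\tau)\ge\Pr(\Omega)\|v\|/4$.

It remains to check that $\Pr(\Omega)>0$. When $\tau=1$, we have $Z+v/2=(a/m)(\zeta+h)$ for some $h\in\ell_1$ determined by the data. The density $p_1$ is positive, and $\Pi$ is equivalent to each of its $\ell_1$ shifts. So it suffices to show that
\begin{equation}\label{eq:small}
\Pr(|\xi|_c<\epsilon)>0\qquad\text{for all }\epsilon>0 .
\end{equation}
By Markov's inequality, $\sum_{j>J}c_j|\xi_j|<\epsilon/2$ with positive probability when $J$ is large. The first $J$ coordinates are independent of the others and have a positive density. This proves \eqref{eq:small}.
\end{proof}

For an admissible WMMD loss with a Gaussian kernel, $\|F-G\|_\cD=0$ implies $G=F$. Thus $F$ is the unique minimizer at every batch size $n\ge2$, however rare its modes are.

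The next corollary treats finite generated batches. It shows that the fitted discriminator has, on average, a positive gap at the population level.

\begin{corollary}\label{cor:two}
Under the assumptions of Theorem~\ref{thm:fisher}, let $Y_1,\dots,Y_n$ be an independent sample from $G$. Apply Algorithm~1 to $U_i=(e(X_i)-e(Y_i))/2$. Suppose that $\hat f\in\cD$ is chosen measurably with $\sum_j\hat f_jT_j=\|T\|_\cD$. Then $E[F(\hat f)-G(\hat f)]>0$ whenever $\|F-G\|_\cD>0$.
\end{corollary}

\begin{proof}
The $U_i$ lie in a set of diameter at most one and have mean $v=(F-G)/2$. Put $Z=\tau(T-v)$. Then $\sum_j\hat f_j(Z+\tau v)_j=\|Z+\tau v\|_\cD$, while $\sum_j\hat f_jZ_j\le\|Z\|_\cD$. Hence $\sum_j\hat f_jv_j\ge\psi(\tau)$, with $\psi$ defined from $Z$ and $v$ as above. The preceding proof shows that $E\psi(\tau)>0$.
\end{proof}

\subsection{Exact Credible Sets}

Given the data and $(T,\tau)$, let $Q$ be the law of $T-Z'/\tau$, where $Z'$ is a fresh draw from $\Lambda$. This is our substitute for the DP posterior. Its credibility and its coverage agree in the following sense.

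\begin{corollary}\label{cor:cover}
Under the assumptions of Theorem~\ref{thm:fisher}, the following hold for every $F$.
\begin{itemize}
\item[$i.$] Let $B\subset\R^\N$ be a Borel set depending measurably on the pilot only, and let $C_B=\{u:\tau(T-u)\in B\}$. Then
\[
\Pr(F\in C_B\mid\mathrm{pilot})=\Lambda(B)=Q(C_B).
\]
\item[$ii.$] Suppose that $\cD$ contains a nonconstant function. For $0<\alpha<1$, let $\kappa_\alpha$ be the $(1-\alpha)$-quantile of $\|\cdot\|_\cD$ under $\Lambda$. Then
\[
\Pr\big(\|T-F\|_\cD\le\kappa_\alpha/\tau\big)=1-\alpha .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:pivot} and the definition of $Q$. Part (ii) follows from (i), because $\|\cdot\|_\cD$ has a continuous distribution under $\Lambda$ by Lemma~\ref{lem:cont}.
\end{proof}

In particular, suppose that $F=G_{\omega_0}$ belongs to a family of generators. The set of $\omega$ with $\|T-G_\omega\|_\cD\le\kappa_\alpha/\tau$ then contains $\omega_0$ with probability exactly $1-\alpha$. Neither identifiability nor smoothness in $\omega$ is needed.

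\subsection{Selecting the Hyperparameters}

The results above hold for every choice of $n_0$ and $a$. We now choose them to make the added noise negligible. Let $\Sigma_F$ be the covariance of $e(X_1)$, let $V^{(N)}$ be the covariance \eqref{eq:cov} of $N$ observations, and put
\[
\varrho_N=\sup_FE|V^{(N)}-\Sigma_F|_1\le1 .
\]
By Lemma~\ref{lem:cov}, $\varrho_N\to0$. For $n\ge4$, take
\begin{equation}\label{eq:tune}
n_0=\lfloor n^{3/4}\rfloor,\qquad
\varepsilon_n=\max\big\{(\varrho_{n_0}+\varrho_{m-1})^{1/3},\,m^{-1/8}\big\},\qquad
a=8\varepsilon_n\sqrt m .
\end{equation}
Then $m\ge2$, $a\ge8$ and $\varepsilon_n\to0$.

\begin{theorem}\label{thm:eff}
Let $\cD$ be admissible, and use the tuning \eqref{eq:tune}.
\begin{itemize}
\item[$i.$] There is a universal constant $C$ such that, for every $F$,
\[
\Pr(\tau<1)\le\varepsilon_n,\qquad E\|T-F_n\|_\cD\le CA\,\varepsilon_n\,n^{-1/2}.
\]
If $\sum_j\sup_x|e_j(x)|<\infty$, the last bound is $O(n^{-5/8})$.
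\item[$ii.$] For every $F$ and $0<\alpha<1$, the rescaled radius $\sqrt n\,\kappa_\alpha/\tau$ converges in probability to the $(1-\alpha)$-quantile of $\|\mathbb G_F\|_\cD$, where $\mathbb G_F\sim N(0,\Sigma_F)$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\varepsilon=\varepsilon_n$, and note that $\varepsilon\le2$. We have $\gamma=1/(64\varepsilon^2)$ and $E|V_{-1}-V_0|_1\le\varepsilon^3$. Since $\varepsilon\ge m^{-1/8}$, we also have $4/m\le4\varepsilon^3$ and $4/a\le\varepsilon^3/2$. Hence $\bar\lambda\le\varepsilon$. Lemma~\ref{lem:moment} now gives $\Pr(\tau<1)\le\varepsilon$ and $E|T-\bar U|_c\le CA\varepsilon/\sqrt m$.

The vector $F_n-\bar U$ is $n_0/n$ times the difference between the pilot mean and the main mean. Thus
\[
E|F_n-\bar U|_c\le A\,\frac{n_0}n\big(n_0^{-1/2}+m^{-1/2}\big)\le CAn^{-5/8}.
\]
Since $n/m$ is bounded, this proves the bound in (i). Under the summability condition, Lemma~\ref{lem:cov} gives $\varrho_N=O(N^{-1/2})$, so $\varepsilon_n=O(n^{-1/8})$.

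For (ii), we have $V_0\to\Sigma_F$ in probability, $n/m\to1$ and $a\sqrt n/m\to0$. If $Z'\sim\Lambda$, the conditional law of the first $J$ coordinates of $\sqrt nZ'$ therefore converges weakly, in probability, to that of the first $J$ coordinates of $\mathbb G_F$. For both vectors, the remaining coordinates have expected $|\cdot|_c$ at most $C\sum_{j>J}c_j$, uniformly in $n$ and in the pilot. Hence the conditional law of $\sqrt n\|Z'\|_\cD$ converges to that of $\|\mathbb G_F\|_\cD$.

The support of a centred Gaussian measure is a linear space. The limiting law therefore has support $\{0\}$ or $[0,\infty)$, so its quantiles are unique. The quantiles converge, and $\Pr(\tau=1)\to1$ by (i).
\end{proof}

The limit in (ii) is also the limiting radius of the DP credible ball around $F_n$ for a fixed prior. Part (i) and Theorem~\ref{thm:fisher}(ii) also cover misspecified models. If $G^*$ minimizes $\mathcal L$ over a family $\mathcal G$, then
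\[
\|F-G^*\|_\cD\le\inf_{G\in\mathcal G}\|F-G\|_\cD+2E\|F_n-F\|_\cD+o(n^{-1/2}),
\]
uniformly in $F$ and $\mathcal G$.

\subsection{Admissible Architectures}\label{sec:arch}

On a finite space $\{x_0,\dots,x_J\}$, take $e_j=\frac12\mathbf 1_{\{x_j\}}$ for $1\le j\le J$, and $f_0=f(x_0)$. Every uniformly bounded class is then admissible. This includes the exact Wasserstein distance, and $T$ is a signed measure of total mass one. For the mean of a bounded random vector, the features can simply be its rescaled coordinates.

On $\X=[0,1]^d$, let $\cC^s=B^s_{\infty\infty}$ be the H\"older--Zygmund space. It is the usual H\"older space when $s$ is not an integer.

\begin{proposition}\label{prop:holder}
For each $s>d$ there is a feature map for which every bounded subset of $\cC^s$ is admissible, and for which $T$ is almost surely a bounded linear functional on $\cC^s$ with $T(1)=1$. If $s>2d$, the map can be chosen with $\sum_j\sup_x|e_j(x)|<\infty$.
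\end{proposition}

\begin{proof}
Use the wavelets $\phi_{jl}$ of Appendix~\ref{app:wav}. Fix $0<\eta<s-d$, and put $e_{jl}=\beta2^{-j\eta}\phi_{jl}$. By (W1), the range of $e$ has diameter at most one when $\beta>0$ is small. Its tails are uniformly small in $\ell_1$, so it is relatively compact.

Put $f_0=f(0)$, and expand $f-f_0$ in wavelets. The coefficients are linear in $f$. By (W3), on a bounded subset of $\cC^s$ they are bounded by $c_{jl}=C2^{-j(s-\eta)}$, and
\[
\sum_{j,l}c_{jl}\le C'\sum_j2^{j(d-s+\eta)}<\infty .
\]
Boundedness of $T$ follows from Lemma~\ref{lem:moment}. If $s>2d$, take $\eta>d$.
\end{proof}

The following classes are bounded in every $\cC^s$, up to additive constants, which play no role:
\begin{itemize}
\item networks of a fixed architecture with $C^\infty$ activations and a compact parameter set;
\item the unit ball for a Gaussian kernel, or for a finite sum of Gaussian kernels;
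\item any uniformly bounded or uniformly Lipschitz class on $\R^d$, convolved with a fixed Gaussian density.
\end{itemize}
Sums of such classes are covered as well, so the results apply to WMMD with smooth activations. The last case corresponds to instance noise (S{\o}nderby et al., 2017), and it covers ReLU discriminators used with such noise.

\section{Impossibility Results}\label{sec:imp}

We now show that three features of the construction are necessary. Say that a randomized estimator $K$ is \emph{Fisher consistent for $f$} if
\begin{equation}\label{eq:fc}
E_F\big[\,|K(f)-G(f)|-|K(f)-F(f)|\,\big]\ge0
\end{equation}
for all distributions $F$ and $G$ on $[0,1]^d$. By Theorem~\ref{thm:fisher} with $\cD=\{f\}$, our $T$ has this property for every $f\in\cC^s$ when $s>d$.

Suppose that $F=(1-p)\delta_x+p\delta_y$, with $0<p<1$ and $f(x)\ne f(y)$. The values $G(f)$ then fill a neighbourhood of $F(f)$. By convexity, \eqref{eq:fc} implies that
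\begin{equation}\label{eq:med}
F(f)\text{ is a median of }K(f).
\end{equation}

\subsection{Random Probability Measures}

The first result applies to every DP posterior, including those with data-dependent hyperparameters and their finite approximations.

\begin{theorem}\label{thm:noprob}
Let $d,n\ge1$. No random probability measure $K$ on $\R^d$, generated from $n$ observations, is Fisher consistent for every bounded $C^\infty$ function.
\end{theorem}

\begin{proof}
Suppose that $K$ is. Fix $x\ne y$ in the cube. Choose bounded smooth functions $u$ and $v$ such that $u\ge0$ vanishes exactly on $\{x,y\}$, $v(x)=0$ and $v(y)=1$. There are finitely many batches in $\{x,y\}^n$. We can therefore choose $p\in(0,1)$ that is not an atom of $K(v)$ given any of them. Let $F=(1-p)\delta_x+p\delta_y$ and $S=\{K(u)>0\}$.

Apply \eqref{eq:med} to $f=u\pm\eta v$, to get $\Pr(K(f)>\pm\eta p)\le1/2$. Letting $\eta\downarrow0$ and using Fatou's lemma gives
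\[
\Pr(S)+\Pr\big(S^c,\ \pm(K(v)-p)>0\big)\le\tfrac12 .
\]
Adding the two inequalities gives $2\Pr(S)+\Pr(S^c)\le1$, so $\Pr(S)=0$. In particular, given the batch $(x,\dots,x)$, the measure $K$ is almost surely carried by $\{x,y\}$. Repeating the argument with another point in place of $y$ shows that $K=\delta_x$ on this batch.

Finally, choose $p>0$ with $(1-p)^n>1/2$. The only median of $K(v)$ is then $0$, whereas $F(v)=p$. This contradicts \eqref{eq:med}.
\end{proof}

\subsection{The Smoothness Threshold}

The unit ball of $\cC^s$ is a Donsker class as soon as $s>d/2$. Exactness requires twice as much smoothness, at every sample size.

\begin{theorem}\label{thm:sharp}
Let $d\ge1$, $n\ge2$ and $s>0$. There is a randomized estimator that is almost surely a bounded linear functional on $\cC^s$, and is Fisher consistent for every $f\in\cC^s$, if and only if $s>d$.
\end{theorem}

\begin{proof}
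Sufficiency follows from Theorem~\ref{thm:fisher} and Proposition~\ref{prop:holder}. Conversely, let $K$ be such an estimator. Let $K_0$ have the law of $K-\delta_0$ given the batch $(0,\dots,0)$.

Fix a wavelet $\phi=\phi_{jl}$ with $j\ge1$. By (W2), there is a point $x$ with $|\phi(x)-\phi(0)|\ge c_*$. Take $F=(1-p)\delta_0+p\delta_x$ with $p=1/(4n)$. By \eqref{eq:med}, $|K(\phi)-\phi(0)|\ge pc_*$ with probability at least $1/2$. The batch differs from $(0,\dots,0)$ with probability at most $1/4$. Hence
\begin{equation}\label{eq:anti}
\Pr\Big(|K_0(\phi_{jl})|\ge\frac{c_*}{4n}\Big)\ge\frac14 .
\end{equation}

By (W3), all finite sums $\sum\pm2^{-js}\phi_{jl}$ lie in one bounded subset of $\cC^s$. Since $K_0$ is bounded,
\[
M=\sum_{j\ge1}\sum_l2^{-js}|K_0(\phi_{jl})|<\infty\quad\text{almost surely}.
\]
Choose $R$ with $\Pr(M>R)\le1/8$. Then \eqref{eq:anti} and (W1) give
\[
R\ge E[M\mathbf 1\{M\le R\}]\ge\frac{c_*^2}{32n}\sum_{j\ge1}2^{j(d-s)},
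\]
which forces $s>d$.
\end{proof}

The space $\cC^2$ embeds in the Lipschitz functions. For $d\ge2$, therefore, no bounded functional on the Lipschitz functions is Fisher consistent for each of them.

\subsection{The Random Scale}

\begin{proposition}\label{prop:scale}
For $n$ Bernoulli$(\mu)$ observations, there is no randomized estimator $K$ such that $K-\mu$ is symmetric for every $\mu\in[0,1]$.
\end{proposition}

\begin{proof}
For fixed $t$, the function $P_t(\mu)=E_\mu e^{\mathrm itK}$ is a polynomial in $\mu$. It is not identically zero when $t>0$ is small. Symmetry would make $e^{-\mathrm it\mu}P_t(\mu)$ real. Then $e^{2\mathrm it\mu}=P_t(\mu)/\overline{P_t(\mu)}$ would be a rational function of $\mu$ on an interval, which is impossible.
\end{proof}

\section{Conclusion}\label{sec:conc}

For admissible discriminators, randomizing the batch can make an adversarial loss exactly Fisher consistent and give exact coverage, at every sample size $n\ge2$ and with no first-order loss of accuracy. To do so for all smooth discriminators, the randomization must leave the set of probability measures. On the H\"older--Zygmund scale, it exists precisely when $s>d$.

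The results are theoretical, and we report no experiments. The constant $A$ can be very large in high dimensions, so the added noise may be large for small batches. Algorithm~1 is a finite computation only when there are finitely many features. Our statements concern the objective with an optimized discriminator, and not the convergence of alternating gradient updates. It remains open whether some randomization is Fisher consistent for the single, unsmoothed Wasserstein loss in dimension $d\ge2$, since Theorem~\ref{thm:sharp} excludes only simultaneous consistency.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}
\item M.~Arjovsky, S.~Chintala and L.~Bottou. Wasserstein generative adversarial networks. \emph{ICML}, 2017.
\item R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27, 1956.
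\item M.~G. Bellemare, I.~Danihelka, W.~Dabney, S.~Mohamed, B.~Lakshminarayanan, S.~Hoyer and R.~Munos. The Cram\'er distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.
\item M.~Bi\'nkowski, D.~J. Sutherland, M.~Arbel and A.~Gretton. Demystifying MMD GANs. \emph{ICLR}, 2018.
\item A.~Cohen, I.~Daubechies and P.~Vial. Wavelets on the interval and fast wavelet transforms. \emph{Appl. Comput. Harmon. Anal.}, 1, 1993.
\item C.~Dellaporta, J.~Knoblauch, T.~Damoulas and F.-X. Briol. Robust Bayesian inference for simulator-based models via the MMD posterior bootstrap. \emph{AISTATS}, 2022.
\item C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\item K.~Fatras, Y.~Zine, S.~Majewski, R.~Flamary, R.~Gribonval and N.~Courty. Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792, 2021.
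\item F.~Fazeli-Asl and M.~M. Zhang. A Bayesian non-parametric approach to generative models: Integrating variational autoencoders and generative adversarial networks using the Wasserstein distance and maximum mean discrepancy. arXiv:2308.14048, 2023.
\item T.~S. Ferguson. A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.}, 1, 1973.
\item E.~Fong, S.~Lyddon and C.~Holmes. Scalable nonparametric sampling from multimodal posteriors with the posterior bootstrap. \emph{ICML}, 2019.
\item R.~Frongillo, D.~Kimpara and B.~Waggoner. Proper losses for discrete generative models. arXiv:2211.03761, 2022.
\item S.~Ghosal and A.~van der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.
\item E.~Gin\'e and R.~Nickl. \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press, 2016.
\item F.~G\"otze. On the rate of convergence in the multivariate CLT. \emph{Ann. Probab.}, 19, 1991.
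\item A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{JMLR}, 13, 2012.
\item E.~L. Lehmann. A general concept of unbiasedness. \emph{Ann. Math. Statist.}, 22, 1951.
\item E.~L. Lehmann and J.~P. Romano. \emph{Testing Statistical Hypotheses}, third edition. Springer, 2005.
\item R.~Y. Liu. On a notion of data depth based on random simplices. \emph{Ann. Statist.}, 18, 1990.
\item A.~Y. Lo. Weak convergence for Dirichlet processes. \emph{Sankhy\=a A}, 45, 1983.
\item A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
\item J.~P. Romano and M.~Wolf. Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.}, 28, 2000.
\item T.~Salimans, H.~Zhang, A.~Radford and D.~Metaxas. Improving GANs using optimal transport. \emph{ICLR}, 2018.
\item C.~K. S{\o}nderby, J.~Caballero, L.~Theis, W.~Shi and F.~Husz\'ar. Amortised MAP inference for image super-resolution. \emph{ICLR}, 2017.
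\item C.~Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symposium}, vol.~2, 1972.
\item R.~A. Wijsman. Incomplete sufficient statistics and similar tests. \emph{Ann. Math. Statist.}, 29, 1958.
\end{list}}

\appendix
\section{Wavelets on the Cube}\label{app:wav}

Fix $s>0$. We use sufficiently regular boundary-corrected tensor wavelets (Cohen et al., 1993; Gin\'e and Nickl, 2016, Section~4.3), rescaled to have supremum norm of order one. Write them as $\phi_{jl}\in\cC^s$, with $j\ge0$ and $l\in I_j$, where level $0$ consists of the scaling functions. There are constants $0<c_*<C_*$ with the following properties.
\begin{itemize}
\item[(W1)] $c_*2^{jd}\le|I_j|\le C_*2^{jd}$, and $\sup_x\sum_{l\in I_j}|\phi_{jl}(x)|\le C_*$.
\item[(W2)] For $j\ge1$, $\max\phi_{jl}-\min\phi_{jl}\ge2c_*$. This holds because these wavelets have integral zero.
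\item[(W3)] Every $f\in\cC^s$ has a unique uniformly convergent expansion $\sum_{j,l}b_{jl}\phi_{jl}$, and $\sup_{j,l}2^{js}|b_{jl}|$ is an equivalent norm on $\cC^s$.
\end{itemize}

\section{Additional Theoretical Results}

\begin{lemma}\label{lem:cov}
For every feature map, $\varrho_N\to0$. If $\sum_j\sup_x|e_j(x)|<\infty$, then $\varrho_N=O(N^{-1/2})$.
\end{lemma}

\begin{proof}
Put $o_j=\sup_x|e_j(x)|$. The $(j,l)$ entry of $V^{(N)}$ is $F_N(e_je_l)-F_N(e_j)F_N(e_l)$. Its mean absolute error is at most $3o_jo_l/\sqrt N$. Summing over $j$ and $l$ proves the second claim.

In general, relative compactness in $\ell_1$ gives $\sup_{x,x'}\sum_{j>J}|e_j(x)-e_j(x')|\to0$ as $J\to\infty$. By \eqref{eq:cov}, this supremum bounds the total contribution of the entries with $\max(j,l)>J$, both to $|V^{(N)}|_1$ and to $|\Sigma_F|_1$. The remaining entries have total error $O(N^{-1/2})$, uniformly in $F$. Let $N\to\infty$ and then $J\to\infty$.
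\end{proof}

\begin{lemma}\label{lem:cont}
If $\cD$ is admissible and contains a nonconstant function, then $\|Z'\|_\cD$ has a continuous distribution function for $Z'\sim\Lambda$.
\end{lemma}

\begin{proof}
Let $Z^{(J)}$ be $Z'$ with the coordinates after the $J$th set to zero. The density $1/(\pi\cosh z)$ is log-concave. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), $Z^{(J)}$ has a log-concave density on $\R^J$, and $t\mapsto\Pr(\|Z^{(J)}\|_\cD\le t)$ is log-concave.

These functions converge to the distribution function of $\|Z'\|_\cD$ at its continuity points. The limit is positive on $(0,\infty)$, by \eqref{eq:small}, Lemma~\ref{lem:r} and $\Gamma\in\ell_1$. Concave functions that converge to finite limits on a dense subset of an open interval converge throughout it to a continuous function. The limiting distribution function is monotone, so it is continuous on $(0,\infty)$.

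Finally, some $f\in\cD$ has a nonzero coefficient $f_j$ with $j\ge1$. The sum $\sum_lf_lZ'_l$ contains the independent continuous term $af_j\xi_j/m$, so it is almost surely nonzero. Hence there is no atom at zero.
\end{proof}

\end{document}
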